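# THE CURSE-OF-DIMENSIONALITY-FREE METHOD WITHOUT MAX-PLUS LINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEneaney's curse-of-dimensionality-free method solves first-order Hamilton-Jacobi-Bellman partial differential equations (HJB PDEs) whose Hamiltonian is a maximum of $M$ linear/quadratic control Hamiltonians. It propagates quadratics by Riccati equations and takes their maximum, and it rests on max-plus linearity of the semigroup. We ask what this recursion computes when the linearity is destroyed, either by additive Brownian noise or by a minimizing player. We assume uniformly dissipative drifts, bounded coefficients and a small-gain condition. Let the noise covariances have trace at most $g$ and norm at most $g/r$, so that $r=n$ for isotropic noise in $\mathbb R^n$. For control problems, the recursion with time-step $\tau$ solves the fully nonlinear second-order PDE with error at most $C(\tau+\sqrt{\log(M+1)/r})(|x|^2+g(1+t))$, where $C$ depends only on the coefficient bounds. For isotropic noise, the normalized bound therefore improves as the dimension grows. The order of the noise term is sharp for this recursion. For games the recursion can fail even without noise. However, if each step is applied to averages of $J$ quadratics, the same estimate holds with $\tau+1/J$ in place of $\tau$. This yields an exact convex representation of the solution of the noise-free, steady-state Isaacs equation.

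**Key words.** max-plus algebra, curse-of-dimensionality, Hamilton-Jacobi-Bellman equations, Isaacs equations, stochastic control, Riccati equations, relative entropy

**AMS subject classifications.** 49L25, 49N70, 65M15, 93E20

## 1. Introduction

The dynamic programming semigroup of a deterministic control problem commutes with pointwise maxima. McEneaney [10] turned this max-plus linearity into a numerical method for HJB PDEs with Hamiltonian $\widetilde H=\max_{m\le M}H^m$, where each $H^m$ is linear/quadratic. Each constituent semigroup maps quadratics to quadratics through a Riccati equation, so a maximum of quadratics can be propagated one term at a time. After $k$ steps one has $M^k$ quadratics, each obtained in $O(n^3)$ operations. Convergence rates were given by McEneaney and Kluberg [13] and, under an additional assumption, improved by Qu [17]. We use the primal form of the recursion, due to Gaubert, McEneaney and Qu [9], which is equivalent to the original in the absence of pruning.

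Two common features of control problems destroy max-plus linearity. One is noise, since expectations do not commute with maxima. The other is a minimizing player. Existing extensions respond by changing the method. For diffusions, McEneaney, Kaise and Han [12] distribute the expectation over the maximum, so that a quadratic is selected for each value of the noise increment. Akian and Fodjo [1] combine this expansion with simulation. For games, min-max expansions have been used [11].

The original recursion still makes sense for these problems. Additive noise contributes only a constant to each quadratic, and a minimizing player only makes one Riccati coefficient indefinite. So one may ask: *how wrong is the recursion if it is run anyway?*

We outline the answer here. Suppose that the drifts are uniformly dissipative, the coefficients are bounded, and a small-gain condition holds (Assumption Block $(A.m)$ below). Let the noise covariances satisfy $\operatorname{tr}\Gamma^m\le g$ and $|\Gamma^m|\le g/r$. Let $W$ solve the second-order PDE, and let $\overline V^k$ be the output after $k$ steps of length $\tau$, both started from zero. In the absence of a minimizing player,

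$$0\le W(k\tau,x)-\overline V^k(x)\le C\Big(\tau+\sqrt{\frac{\log(M+1)}{r}}\Big)\big(|x|^2+g(1+k\tau)\big).\tag{1.1}$$

The last factor is the natural size of $W$ itself. In particular, (1.1) is not a small-noise estimate. What matters is that the noise is spread over many directions. For isotropic noise and fixed coefficient bounds, the normalized error tends to zero when $\tau\to0$ and $\log(M+1)=o(n)$. An example shows that the square-root term has the correct order, and that the restriction on $M$ cannot be relaxed. For a fixed noisy problem, the error need not vanish with $\tau$.

In control terms, (1.1) says that little is gained by letting the switching depend on the state. A rate $N^{-1/2}$ of this kind is known in mean-field control of $N$ exchangeable finite-state agents [3], [8]. Here the matrices need have no symmetry, sparsity or common structure, and there need be no limit problem as $n\to\infty$.

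A minimizing player has a different effect. The recursion can then be wrong by a fixed amount, even without noise and as $\tau\to0$. It is repaired by applying each step to averages of $J$ of the current quadratics, although these averages never exceed the current maximum. Estimate (1.1) then holds with $\tau+1/J$ in place of $\tau$. Under our assumptions, this answers the question in [10, §8] of whether the $H^m$ may correspond to games. There is a related phenomenon for general nonconvex first-order equations. Envelopes of classical solutions give the variational solution, which need not be the viscosity solution [2], and the latter is recovered by restarting at short intervals [19].

The proof constructs a supersolution. We show that every matrix generated by the recursion is the mean of a probability law on matrices. This law has relative entropy $O(\log(M+1))$ with respect to one fixed law, however many steps are taken. Penalizing the maximum by $\beta$ times this entropy smooths it, at a cost of order $\beta\log(M+1)$ per unit time. The smoothing adds to the Hessian a matrix whose *trace* is $O(|x|^2/\beta)$. The noise acts on this matrix only through its *norm* $g/r$. Balancing the two errors gives (1.1).

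Section 2 gives the problem class and the basic theory. Section 3 proves the entropy bound. The recursion is defined and analyzed in Section 4, and steady-state problems are treated in Section 5. The examples of Section 6 give the lower bounds. Section 7 lists some open directions.

## 2. Problem class and review of theory

Let $\mathcal M=\{1,\dots,M\}$, and let $|\cdot|$ denote the Euclidean norm or the induced matrix norm. For $m\in\mathcal M$, let

$$H^m(x,p,X)=\tfrac12x^TD^mx+(A^mx)^Tp+\tfrac12p^T\Sigma^mp+\tfrac12\operatorname{tr}(\Gamma^mX),$$

where $D^m,\Sigma^m,\Gamma^m$ are symmetric $n\times n$ matrices and $\Gamma^m\ge0$. The PDE is

$$W_t=\widetilde H(x,\nabla W,\nabla^2W)\doteq\max_{m\in\mathcal M}H^m(x,\nabla W,\nabla^2W),\qquad W(0,x)=\tfrac12x^TP_0x.\tag{2.1}$$

The following is assumed throughout.

**$(A.m)$** There are positive constants $c_A,L,c_D,c_\Sigma$ with $c_\Sigma c_D<c_A^2$ such that, for all $x$ and $m$,

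$$x^TA^mx\le-c_A|x|^2,\qquad|A^m|\le L,\qquad|D^m|\le c_D,\qquad|\Sigma^m|\le c_\Sigma .$$

The letter $C$ denotes constants depending only on $c_A,L,c_D,c_\Sigma$. We also fix numbers $c_-\ge0$, $g>0$ and $r\ge1$ with

$$\Sigma^m\ge-c_-I,\qquad\operatorname{tr}\Gamma^m\le g,\qquad|\Gamma^m|\le g/r\qquad\forall m\in\mathcal M,\tag{2.2}$$

and we write $\ell\doteq\log(M+1)$.

If $\Sigma^m=\gamma^{-2}\sigma^m(\sigma^m)^T$, one may take $c_-=0$. Then (2.1) is the dynamic programming equation [7] for maximizing

$$\mathbf E\Big[\int_0^t\big(\tfrac12\xi_s^TD^{\mu_s}\xi_s-\tfrac{\gamma^2}2|w_s|^2\big)\,ds+\tfrac12\xi_t^TP_0\xi_t\Big]$$

over adapted $\mu$ and $w$, subject to $d\xi=(A^\mu\xi+\sigma^\mu w)\,ds+(\Gamma^\mu)^{1/2}dB$. The class in [10] has, in addition, $\Gamma^m=0$ and $D^m>0$. A minimizing player with quadratic cost adds a negative semidefinite term to $\Sigma^m$.

Subsolutions and supersolutions are understood in the viscosity sense [4]. They are respectively upper and lower semicontinuous on $[0,\infty)\times\mathbb R^n$, and are $O(1+|x|^2)$ on bounded time intervals. A *solution* is a function whose upper and lower semicontinuous envelopes are a subsolution and a supersolution, both taking the initial value. Our estimates hold for every solution, so no uniqueness theorem is needed. For $P_0=0$, a solution exists by Perron's method. Suitable barriers are $\pm\frac12(y_t|x|^2+g\int_0^ty_s\,ds)$, where $\dot y=c_D-2c_Ay+c_\Sigma y^2$ and $y_0=0$.

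We identify the quadratic $q(x)=\frac12x^TPx+\alpha$ with the pair $(P,\alpha)$. Define

$$\Phi^m(P)=D^m+(A^m)^TP+PA^m+P\Sigma^mP,\qquad F^m(q)=\big(\Phi^m(P),\tfrac12\operatorname{tr}(\Gamma^mP)\big).$$

Then $F^m(q)(x)=H^m(x,Px,P)$. Let $S^m_t$ be the flow of $\dot q=F^m(q)$. Thus $S_t^m[q]$ is a classical solution of $W_t=H^m(x,\nabla W,\nabla^2W)$.

Set $\hat c=\frac12(c_A+\sqrt{c_\Sigma c_D})$ and

$$\kappa=\sqrt{\hat c^2-c_\Sigma c_D},\qquad\lambda=\frac{\hat c-\kappa}{c_\Sigma},\qquad a=\frac{L^2}{c_A-\hat c}.$$

These constants are positive, $a>c_A>\hat c$, and

$$c_D-2\hat c\lambda+c_\Sigma\lambda^2=0,\qquad\hat c-c_\Sigma\lambda=\kappa.\tag{2.3}$$

Let $\mathcal B$ be the ball of symmetric matrices with $|P|\le\lambda$. We always take $P_0\in\mathcal B$.

Since $|A^m+aI|^2\le a^2-2ac_A+L^2\le(a-\hat c)^2$, the matrix $\hat A^m\doteq(A^m+aI)/(a-\hat c)$ has norm at most one. Put $G^m(P)\doteq P+\Phi^m(P)/(2a)$. Then

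$$G^m(P)=p_0\,\frac{\lambda D^m}{c_D}+p_1\,\frac{(\hat A^m)^TP+P\hat A^m}2+p_2\,\frac{P\Sigma^mP}{c_\Sigma\lambda},\tag{2.4}$$

where $p_0=c_D/(2a\lambda)$, $p_1=1-\hat c/a$ and $p_2=c_\Sigma\lambda/(2a)$. By (2.3),

$$p_0+p_1+p_2=1,\qquad p_1+2p_2=1-\kappa/a<1.\tag{2.5}$$

In particular, $G^m(\mathcal B)\subseteq\mathcal B$.

**LEMMA 2.1.** *Let $\mathcal C\subseteq\mathcal B$ be closed and convex, with $G^m(\mathcal C)\subseteq\mathcal C$. A solution of $\dot P=\Phi^m(P)$ starting in $\mathcal C$ remains in $\mathcal C$, and for each $\tau>0$,*

$$\tau^{-1}\big(P(\tau)-P(0)\big)=2a\big(P^\sharp-P(0)\big)\quad\text{for some }P^\sharp\in\mathcal C.\tag{2.6}$$

*Any two solutions starting in $\mathcal B$ satisfy*

$$|P(t)-P'(t)|\le e^{-2\kappa t}|P(0)-P'(0)|.\tag{2.7}$$

*Proof.* The equation is $\dot P=2a(G^m(P)-P)$. Euler polygons with step at most $1/(2a)$ remain in $\mathcal C$, and hence so does the solution. By variation of constants, $P(\tau)=e^{-2a\tau}P(0)+(1-e^{-2a\tau})Q$, where $Q\in\mathcal C$ is a weighted mean of the $G^m(P(s))$. This gives (2.6), because $1-e^{-2a\tau}\le2a\tau$.

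The difference $\Delta=P-P'$ satisfies $\dot\Delta=K^T\Delta+\Delta K$, with $K=A^m+\frac12\Sigma^m(P+P')$. By (2.3), $x^TKx\le-\kappa|x|^2$, and (2.7) follows. ∎

We need comparison only against barriers which can be touched by a smooth function at every point. The proof is in Appendix A.

**LEMMA 2.2.** *Let $U$ be continuous and $O(1+|x|^2)$ on $[t_1,t_2]\times\mathbb R^n$, where $t_1\ge0$, and let $c_U<\infty$. Suppose that for each $(t,x)$ with $t>t_1$ and each $\zeta>0$ there is a smooth $\phi$ such that $U(s,y)\le\phi(s,y)$ for all $(s,y)$ near $(t,x)$ with $s\le t$, and such that at $(t,x)$,*

$$U=\phi,\qquad|\nabla\phi|\le c_U|x|,\qquad\phi_t\ge\widetilde H(x,\nabla\phi,\nabla^2\phi)-\zeta .$$

*Then any subsolution with $W\le U$ at time $t_1$ satisfies $W\le U$ on $[t_1,t_2]\times\mathbb R^n$. The symmetric statement holds for supersolutions, with $U\ge\phi$, $\phi_t\le\widetilde H+\zeta$ and $W\ge U$.*

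Taking $U=\phi$ smooth gives two consequences. For a supersolution $W$ and $q\in\mathcal B\times\mathbb R$,

$$W(t,\cdot)\ge q\quad\Longrightarrow\quad W(t+s,\cdot)\ge S_s^m[q]\qquad\forall s\ge0,\ m\in\mathcal M.\tag{2.8}$$

For a subsolution with $W(0,x)\le\frac\lambda2|x|^2$, using (2.3),

$$W(t,x)\le\tfrac\lambda2(|x|^2+gt).\tag{2.9}$$

## 3. Riccati flows and relative entropy

We read (2.4) as a branching rule with zero, one or two descendants. Such tree expansions of quadratic equations are classical in kinetic theory; see McKean [14]. By (2.5), the small-gain condition makes the branching subcritical.

For a probability measure $\nu$ on $\mathcal B$, let $Q,Q'$ be independent with law $\nu$. Let $\mathcal T^m\nu$ be the mixture, with weights $p_0,p_1,p_2$, of the laws of

$$\frac{\lambda D^m}{c_D},\qquad\frac{(\hat A^m)^TQ+Q\hat A^m}2,\qquad\frac{Q\Sigma^mQ'+Q'\Sigma^mQ}{2c_\Sigma\lambda}.$$

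This is again a probability measure on $\mathcal B$. If $\nu$ has mean $P$, then $\mathcal T^m\nu$ has mean $G^m(P)$. In total variation, $\mathcal T^m$ has Lipschitz constant at most $p_1+2p_2<1$. Hence there is a unique probability measure $\pi$ on $\mathcal B$ with

$$\pi=\frac1{M+1}\Big(\delta_{P_0}+\sum_{m\in\mathcal M}\mathcal T^m\pi\Big).\tag{3.1}$$

Let $\mathrm{KL}(\nu\|\pi)$ denote relative entropy. It is nonnegative, jointly convex, jointly weakly lower semicontinuous and additive on products, and it does not increase under measurable maps (see [6]). Define

$$R(P)\doteq\min\{\mathrm{KL}(\nu\|\pi):\ \nu\text{ has mean }P\}\in[0,\infty],\qquad P\in\mathcal B.$$

The probability measures on $\mathcal B$ form a weakly compact convex set. So the minimum is attained, and $R$ is convex and lower semicontinuous. From now on,

$$R_0\doteq(a/\kappa)\,\ell,\qquad\mathcal C\doteq\{P\in\mathcal B:\ R(P)\le R_0\}.$$

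**THEOREM 3.1.** *The set $\mathcal C$ is compact and convex, contains $P_0$, and satisfies $G^m(\mathcal C)\subseteq\mathcal C$ for all $m$. In particular, it is invariant under all $M$ Riccati flows.*

*Proof.* Compactness and convexity follow from the properties of $R$. By (3.1), $R(P_0)\le\mathrm{KL}(\delta_{P_0}\|\pi)\le\ell\le R_0$.

Let $P\in\mathcal C$, and let $\nu$ attain $R(P)$. Since $\pi\ge\mathcal T^m\pi/(M+1)$,

$$R(G^m(P))\le\mathrm{KL}(\mathcal T^m\nu\|\pi)\le\ell+\mathrm{KL}(\mathcal T^m\nu\|\mathcal T^m\pi).$$

By joint convexity and monotonicity under maps, the right side is at most

$$\ell+p_1\mathrm{KL}(\nu\|\pi)+p_2\mathrm{KL}(\nu\times\nu\|\pi\times\pi)=\ell+(1-\kappa/a)R(P)\le R_0 .$$

The last assertion follows from Lemma 2.1. ∎

Next we use $R$ to smooth a maximum of quadratics. Entropic smoothing is standard in optimization [15], and inequality (3.3) below is a form of Csiszár's Pythagorean inequality [5]. What matters for us is the trace bound in (3.2).

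**LEMMA 3.2.** *Let $\mathcal K\subset\mathcal C\times\mathbb R$ be nonempty, compact and convex, let $\beta>0$, and set*

$$Z(x)=\max_{q=(P,\alpha)\in\mathcal K}\,[\,q(x)-\beta R(P)\,].$$

*For each $x$ the maximizer $q=(P,\alpha)$ is unique. There is a smooth $\psi\ge Z$ with $\psi(x)=Z(x)$ and*

$$\nabla\psi(x)=Px,\qquad\nabla^2\psi(x)=P+N,\qquad N\ge0,\qquad\operatorname{tr}N\le\lambda^2|x|^2/\beta.\tag{3.2}$$

*Proof.* Let $q$ be a maximizer at $x$, and let $q'=(P',\alpha')\in\mathcal K$. Let $\nu,\nu'$ attain $R(P),R(P')$, and put $\nu_\theta=(1-\theta)\nu+\theta\nu'$ for $0<\theta<1$. Expanding the logarithms gives

$$\mathrm{KL}(\nu_\theta\|\pi)=(1-\theta)R(P)+\theta R(P')-(1-\theta)\mathrm{KL}(\nu\|\nu_\theta)-\theta\,\mathrm{KL}(\nu'\|\nu_\theta).$$

The matrix part of $(1-\theta)q+\theta q'\in\mathcal K$ is the mean of $\nu_\theta$. Therefore

$$Z(x)\ge(1-\theta)Z(x)+\theta\big[q'(x)-\beta R(P')+\beta\,\mathrm{KL}(\nu'\|\nu_\theta)\big].$$

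Rearranging, dividing by $\theta$ and letting $\theta\downarrow0$, we find

$$q'(x)-\beta R(P')+\beta\,\mathrm{KL}(\nu'\|\nu)\le Z(x).\tag{3.3}$$

If $q'$ is also a maximizer, then $\nu'=\nu$, so $P'=P$ and $q'=q$. Now define

$$\psi(y)=Z(x)+\beta\log\int\exp\Big(\frac{y^TQy-x^TQx}{2\beta}\Big)\,\nu(dQ).$$

By Jensen's inequality, $\int f\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\log\int e^f d\nu$ for bounded $f$. Hence

$$q'(y)-q'(x)=\int\tfrac12(y^TQy-x^TQx)\,\nu'(dQ)\le\beta\,\mathrm{KL}(\nu'\|\nu)+\psi(y)-Z(x).$$

Adding (3.3) gives $q'(y)-\beta R(P')\le\psi(y)$, and so $Z\le\psi$.

Differentiation gives the first two formulas in (3.2), where $\beta N$ is the covariance matrix of the random vector $Qx$ under $\nu$. Its trace is at most $\int|Qx|^2\nu(dQ)\le\lambda^2|x|^2$. ∎

## 4. The algorithm and its error

Fix a time-step $\tau>0$ and an integer $J\ge1$. Starting from $\mathcal V_0=\{(P_0,0)\}$, define finite sets of quadratics by

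$$\mathcal A_k=\Big\{\frac1J\sum_{j=1}^Jq_j:\ q_1,\dots,q_J\in\mathcal V_k\Big\},\qquad\mathcal V_{k+1}=\{S^m_\tau[q]:\ q\in\mathcal A_k,\ m\in\mathcal M\},\tag{4.1}$$

where repetitions among the $q_j$ are allowed. The output is

$$\overline V^k(x)\doteq\max_{q\in\mathcal V_k}q(x).$$

For $J=1$ this is the recursion of [9], [10], with one extra scalar per quadratic to accumulate the trace term. In general $\#\mathcal V_k\le M^{1+J+\dots+J^{k-1}}$, regardless of $n$. By Theorem 3.1, all these sets lie in $\mathcal C\times\mathbb R$.

For the analysis we interpolate between the steps. Put $F^m_\tau(q)=(S^m_\tau[q]-q)/\tau$, and for $0\le s\le\tau$ let

$$\mathcal K(k\tau+s)\doteq\operatorname{conv}\{q+sF^m_\tau(q):\ q\in\mathcal A_k,\ m\in\mathcal M\}.$$

This equals $\operatorname{conv}\mathcal V_k$ at $s=0$ and $\operatorname{conv}\mathcal V_{k+1}$ at $s=\tau$. Thus $\mathcal K(t)$ is well defined and continuous in the Hausdorff metric. It lies in $\operatorname{conv}(\mathcal V_k\cup\mathcal V_{k+1})$ for $t\in[k\tau,(k+1)\tau]$.

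The next lemma shows that from any point of $\mathcal K(t)$ one can follow any mode, with a small loss in value and a bounded rate of increase of $R$. The averages are handled by Maurey's sampling argument [16].

**LEMMA 4.1.** *Suppose $a\tau\le\frac14$. Let $k\tau\le t<t+h\le(k+1)\tau$, $q=(P,\alpha)\in\mathcal K(t)$ and $m\in\mathcal M$. Then there is $q^+=(P^+,\alpha^+)\in\mathcal K(t+h)$ such that*

$$R(P^+)\le R(P)+4aR_0h,\qquad q^+(x)\ge q(x)+h\big[F^m(q)(x)-\delta(|x|^2+g)\big]\quad\forall x,$$

*where $\delta=C(\tau+c_-/J)$.*

*Proof.* Let $s=t-k\tau$. Write $q=\sum_i\theta_i(q_i+sF_\tau^{m_i}(q_i))$ as a convex combination with $q_i\in\mathcal A_k$. Put

$$\bar q=(\bar P,\bar\alpha)=\sum_i\theta_iq_i,\qquad u=\sum_i\theta_iF_\tau^{m_i}(q_i),$$

so that $q=\bar q+su$. Choose a probability distribution on $\mathcal V_k$ with mean $\bar q$. Let $\hat q=(\hat P,\hat\alpha)\in\mathcal A_k$ be the average of $J$ independent samples from it. Set

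$$v=\mathbf E\,F^m_\tau(\hat q),\qquad q^+=q+hv.$$

Both $\bar q+(s+h)u$ and $\bar q+(s+h)v$ belong to $\mathcal K(t+h)$. So does $q^+$, which is their convex combination with weights $s/(s+h)$ and $h/(s+h)$.

By (2.6) and the convexity of $\mathcal C$, the matrix parts of $u$ and $v$ are $2a(P^u-\bar P)$ and $2a(P^v-\bar P)$, with $P^u,P^v\in\mathcal C$. In particular, $P=(1-2as)\bar P+2asP^u$. With $\theta=2ah/(1-2as)\le4ah\le1$, this gives

$$P^+=(1-\theta)P+\theta\big[2asP^u+(1-2as)P^v\big].$$

The bracket lies in $\mathcal C$. Since $R$ is convex and nonnegative, the first assertion follows.

For $q_1,q_2\in\mathcal B\times\mathbb R$ with matrix parts $P_1,P_2$, we have $|\Phi^m(P_1)|\le4a\lambda$ and

$$|F^m(q_1)(x)-F^m(q_2)(x)|\le C|P_1-P_2|\,(|x|^2+g).$$

Here we used $|\operatorname{tr}(\Gamma^m\Delta)|\le g|\Delta|$. Also $|P-\bar P|\le4a\lambda\tau$. Hence replacing $F^m_\tau(\hat q)$ by $F^m(\hat q)$, or $F^m(\bar q)$ by $F^m(q)$, changes the value at $x$ by at most $C\tau(|x|^2+g)$.

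Finally, $F^m$ is affine apart from the term $P\Sigma^mP$. Therefore

$$\mathbf E\,F^m(\hat q)(x)-F^m(\bar q)(x)=\tfrac12\mathbf E\big[x^T(\hat P-\bar P)\Sigma^m(\hat P-\bar P)x\big]\ge-\tfrac{c_-}2\,\mathbf E|(\hat P-\bar P)x|^2,$$

which by independence of the samples is at least $-c_-\lambda^2|x|^2/(2J)$. The second assertion follows. ∎

We can now prove the main estimate.

**THEOREM 4.2.** *Assume $(A.m)$ and (2.2), and let $P_0\in\mathcal B$, $\tau>0$ and $J\ge1$. Every solution $W$ of (2.1) satisfies, for all $k\ge0$ and $x\in\mathbb R^n$,*

$$0\le W(k\tau,x)-\overline V^k(x)\le C\Big(\tau+\frac{c_-}J+\sqrt{\frac{\log(M+1)}r}\Big)\big(|x|^2+g(1+k\tau)\big),\tag{4.2}$$

*where $C$ depends only on $c_A,L,c_D,c_\Sigma$. More precisely, the left inequality holds for every supersolution with $W(0,x)\ge\frac12x^TP_0x$, and the right one for every subsolution with $W(0,x)\le\frac12x^TP_0x$.*

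*Proof.* Let $W$ be such a supersolution. If $W(k\tau,\cdot)$ dominates every member of $\mathcal V_k$, then it dominates every member of $\mathcal A_k$. By (2.8), $W((k+1)\tau,\cdot)$ then dominates every member of $\mathcal V_{k+1}$. This proves the left inequality.

Now let $W$ be such a subsolution, and put $e=\tau+c_-/J+\sqrt{\ell/r}$. Every member of $\mathcal V_k$ is at least $-\frac\lambda2(|x|^2+gk\tau)$. In view of (2.9), we may assume that $e$ is smaller than any prescribed constant depending on $c_A,L,c_D,c_\Sigma$. In particular, we assume $a\tau\le\frac14$. Set

$$\beta=\frac g{\sqrt{r\ell}},\qquad Z(t,x)=\max_{q=(P,\alpha)\in\mathcal K(t)}[\,q(x)-\beta R(P)\,],\qquad0\le t\le k\tau .$$

The matrices occurring here lie in a single polytope contained in $\mathcal C$. A convex function which is finite on a polytope is upper semicontinuous relative to it [18, Theorem 10.2], so $R$ is continuous there. It follows that $Z$ is continuous. Its maximizer $q_{t,x}$ is unique by Lemma 3.2, and hence is also continuous in $(t,x)$.

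With $\delta$ as in Lemma 4.1, define

$$\varepsilon=\frac1\kappa\Big(2\delta+\frac{g\lambda^2}{r\beta}\Big),\qquad b=\delta g+4a\beta R_0+\tfrac12\varepsilon g,$$

$$U(t,x)=Z(t,x)+\tfrac\varepsilon2|x|^2+\beta R_0+bt.$$

Since $g/(r\beta)=\sqrt{\ell/r}$ and $\beta R_0=(a/\kappa)g\sqrt{\ell/r}$, we have

$$\varepsilon\le Ce,\qquad\beta R_0\le Ceg,\qquad b\le Ceg.\tag{4.3}$$

We may therefore also assume $c_\Sigma\varepsilon\le\kappa$. Because $R(P_0)\le R_0$, we have $W\le U$ at time zero. We now verify the hypothesis of Lemma 2.2.

Fix $(t,x)$ with $0<t\le k\tau$, and $\zeta>0$. Let $q=(P,\alpha)=q_{t,x}$, and let $\psi$ and $N$ be given by Lemma 3.2 for $\mathcal K(t)$ at $x$. Choose $m^*$ maximizing $F^m(q)(x)$, and put

$$\omega=F^{m^*}(q)(x)-\delta(|x|^2+g)-4a\beta R_0 .$$

For $s<t$ close to $t$, Lemma 4.1 applied to $q_{s,y}$ gives

$$Z(t,y)\ge Z(s,y)+(t-s)\big[F^{m^*}(q_{s,y})(y)-\delta(|y|^2+g)-4a\beta R_0\big].$$

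The bracket tends to $\omega$ as $(s,y)\to(t,x)$, and $Z(t,y)\le\psi(y)$. Hence

$$\phi(s,y)\doteq\psi(y)+(\omega-\zeta)(s-t)+\tfrac\varepsilon2|y|^2+\beta R_0+bs$$

dominates $U$ for nearby $(s,y)$ with $s\le t$, and equals $U$ at $(t,x)$. At that point,

$$\phi_t=\omega+b-\zeta,\qquad\nabla\phi=(P+\varepsilon I)x,\qquad\nabla^2\phi=P+\varepsilon I+N.$$

For every $m$,

$$H^m(x,\nabla\phi,\nabla^2\phi)=F^m(q)(x)+\varepsilon x^T(A^m+\Sigma^mP)x+\tfrac{\varepsilon^2}2x^T\Sigma^mx+\tfrac\varepsilon2\operatorname{tr}\Gamma^m+\tfrac12\operatorname{tr}(\Gamma^mN).$$

By (2.3) and $c_\Sigma\varepsilon\le\kappa$, the second and third terms sum to at most $-\frac12\varepsilon\kappa|x|^2$. By (2.2) and (3.2),

$$\operatorname{tr}(\Gamma^mN)\le|\Gamma^m|\operatorname{tr}N\le\frac{g\lambda^2}{r\beta}|x|^2 .$$

The definitions of $\varepsilon$ and $b$ now yield

$$\widetilde H(x,\nabla\phi,\nabla^2\phi)\le F^{m^*}(q)(x)-\delta|x|^2+\tfrac12\varepsilon g=\omega+b=\phi_t+\zeta .$$

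Lemma 2.2 gives $W\le U$. Since $R\ge0$ and $\mathcal K(k\tau)=\operatorname{conv}\mathcal V_k$, we have $Z(k\tau,\cdot)\le\overline V^k$. The result follows from (4.3). ∎

**REMARK 4.3.** The measure $\pi$ and the function $R$ belong to the proof only. The algorithm neither samples nor discretizes the noise. When $c_-=0$ and $J=1$, (4.2) is (1.1). We do not claim that the dependence on $\tau$ or $J$ is best possible.

## 5. Steady-state problems

We first consider the long-run average payoff of the stochastic control problem. Let $\Sigma^m\ge0$ for all $m$, $J=1$ and $P_0=0$. Fix $k\ge1$, and let $T=k\tau$. Choose a composition $\mathcal S=S_\tau^{m_k}\cdots S_\tau^{m_1}$ with $\mathcal S[0](0)=\overline V^k(0)$, and put

$$\Lambda\doteq\lim_{j\to\infty}\frac{\mathcal S^j[0](0)}{jT}.$$

The limit exists because the matrix parts of $\mathcal S^j[0]$ converge, by (2.7). It is the average payoff when $\mu$ follows the open-loop schedule $m_k,\dots,m_1$ periodically and only $w$ is optimized.

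**COROLLARY 5.1.** *In this setting, let $W$ be a solution of (2.1). For every $x$, all limit points of $W(jT,x)/(jT)$ as $j\to\infty$ lie between $\Lambda$ and*

$$\Lambda+Cg\Big(\tau+\frac1T+\sqrt{\frac{\log(M+1)}r}\Big).$$

*Moreover, $|\Lambda-\overline V^k(0)/T|\le Cg/T$.*

*Proof.* Fix a sequence of $k$ modes, and change the initial matrix from $0$ to any element of $\mathcal B$. By (2.7), the increment of the constant term changes by at most

$$\int_0^\infty\tfrac12g\lambda e^{-2\kappa t}dt=\frac{g\lambda}{4\kappa}.$$

Applying this to $j$ consecutive blocks gives

$$j\Big(\overline V^k(0)-\frac{g\lambda}{4\kappa}\Big)\le\mathcal S^j[0](0)\le\overline V^{jk}(0)\le j\Big(\overline V^k(0)+\frac{g\lambda}{4\kappa}\Big).$$

Also $|\overline V^{jk}(x)-\overline V^{jk}(0)|\le\frac\lambda2|x|^2$. Apply Theorem 4.2, divide by $jT$ and let $j\to\infty$. ∎

**REMARK 5.2.** Suppose also that $D^m\ge dI$ with $d>0$, and that $\operatorname{tr}\Gamma^m=g$ for all $m$. The Riccati solutions starting from zero then satisfy $P(t)\ge\frac d{2L}(1-e^{-2Lt})I$, so $\Lambda\ge gd/(4L)$. In this case Corollary 5.1 bounds the *relative* loss from using a periodic schedule.

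Next we remove the noise and allow the $\Sigma^m$ to be indefinite. This gives the steady-state problem of [10] with constituents that are games.

**THEOREM 5.3.** *Assume $(A.m)$, and let $\Gamma^m=0$ for all $m$. The equation $-\widetilde H(x,\nabla V)=0$ has a unique viscosity solution $\widetilde V$ with $|\widetilde V(x)|\le\frac\lambda2|x|^2$. For every $P_0\in\mathcal B$,*

$$|\widetilde V(x)-\overline V^k(x)|\le C\big(\tau+c_-/J+e^{-2\kappa k\tau}\big)|x|^2.\tag{5.1}$$

*There is a smallest nonempty closed convex set $\mathcal K_\infty\subseteq\mathcal B$ which is forward invariant under all $M$ Riccati flows, and*

$$\widetilde V(x)=\max_{P\in\mathcal K_\infty}\tfrac12x^TPx.\tag{5.2}$$

*Proof.* By (2.3), $-\frac\lambda2|x|^2$ is a subsolution and $\frac\lambda2|x|^2$ is a supersolution. Perron's method gives a possibly discontinuous solution between them. Let $V$ be any such solution. Its envelopes $V^*$ and $V_*$ are a time-independent subsolution and supersolution of the PDE in (2.1).

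Let $\overline V^k_\pm$ be the outputs of (4.1) for the initial matrices $\pm\lambda I$. Since $\Gamma^m=0$, we may let $g\downarrow0$ and $r\to\infty$ in Theorem 4.2. This gives

$$\overline V^k_-\le V_*\le V^*\le\overline V^k_++C(\tau+c_-/J)|x|^2 .$$

By (2.7) and induction, corresponding members of $\mathcal V_k$ for two initial matrices in $\mathcal B$ have matrix parts within $2\lambda e^{-2\kappa k\tau}$ of each other. So $V$ satisfies (5.1). Letting $\tau\to0$, $J\to\infty$ and $k\tau\to\infty$ shows that $V$ is continuous and unique.

By (2.7), the first Riccati flow has an equilibrium $P^1\in\mathcal B$ which attracts all of $\mathcal B$. Every nonempty closed invariant subset of $\mathcal B$ contains $P^1$. The intersection of the convex ones is therefore nonempty, and this is $\mathcal K_\infty$.

If $P_0=P^1$, all matrices generated by (4.1) lie in $\mathcal K_\infty$. So (5.1) gives "$\le$" in (5.2). Conversely, the set $\{P\in\mathcal B:\frac12x^TPx\le\widetilde V(x)\ \forall x\}$ is closed and convex, contains $-\lambda I$, and is invariant by (2.8). It therefore contains $\mathcal K_\infty$, which gives "$\ge$". ∎

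## 6. Examples

The first example shows that the noise term in (4.2) has the correct order. The second shows that the averaging cannot be omitted for games. In both, $P_0=0$.

**Example 1: The gain from feedback.**

**PROPOSITION 6.1.** *For all $n\ge2$ and $M\ge2$ there is a problem with $A^m=-I$, $\Sigma^m=0$, $\frac12I\le D^m\le\frac32I$ and $\Gamma^m=2I$ (so $g=2n$ and $r=n$), and a solution $W$, such that for all $\tau$, $J$ and $k$ with $k\tau\ge\frac12$,*

$$W(k\tau,0)-\overline V^k(0)\ge\frac g{22}\min\Big\{1,\sqrt{\frac{\log(M+1)}n}\Big\}\big(k\tau-\tfrac12\big).$$

*Proof.* Let $N=\min\{\lfloor\log_2M\rfloor,\lfloor n/2\rfloor\}$ and $d=\lfloor n/(2N)\rfloor$. Then $N\ge\frac13\min\{\ell,n\}$ and $d\ge n/(4N)$. Let $u_1(x),v_1(x),\dots,u_N(x),v_N(x)\in\mathbb R^d$ be disjoint blocks of coordinates of $x$. Index the modes by $\epsilon\in\{-1,1\}^N$, repeating some if $M>2^N$, and set

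$$x^TD^\epsilon x=|x|^2+\sum_{i=1}^N\epsilon_i\,u_i(x)^Tv_i(x).$$

The PDE is then linear. By the Feynman-Kac formula it has the solution

$$W(t,x)=\tfrac12\,\mathbf E\int_0^t\Big(|\xi_s|^2+\sum_i|u_i(\xi_s)^Tv_i(\xi_s)|\Big)ds,\qquad d\xi=-\xi\,ds+\sqrt2\,dB,\quad\xi_0=x.$$

For $x=0$, $\xi_s$ is centered Gaussian with covariance $(1-e^{-2s})I$.

All the $D^\epsilon$ have trace $n$. Hence every matrix generated at time $s$, with or without averaging, has trace $\frac n2(1-e^{-2s})$. It follows that $\overline V^k(0)=\frac12\mathbf E\int_0^{k\tau}|\xi_s|^2ds$.

For independent standard Gaussian vectors $u,v\in\mathbb R^d$, we have $\mathbf E|u^Tv|=\sqrt{2/\pi}\,\mathbf E|u|\ge2\sqrt d/\pi$. Consequently,

$$W(k\tau,0)-\overline V^k(0)\ge\frac{N\sqrt d}\pi\big(k\tau-\tfrac12\big)\ge\frac g{4\pi}\sqrt{\frac Nn}\big(k\tau-\tfrac12\big).$$

The result follows because $4\pi\sqrt3<22$. ∎

**Example 2: A minimizing player.**

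By Theorem 4.2, the noise-free recursion with $J=1$ converges as $\tau\to0$ when all $\Sigma^m\ge0$. One negative eigenvalue is enough to allow failure.

**PROPOSITION 6.2.** *Let $n\ge3$, and let $\Sigma$ be any symmetric matrix with a negative eigenvalue. There is a problem satisfying $(A.m)$ with $M=2$, $\Sigma^m=\Sigma$, $\Gamma^m=0$ and $D^m>0$, and there are $x\in\mathbb R^n$ and $\eta>0$, with the following property. For $J=1$, every solution $W$ satisfies $W(1,x)\ge\overline V^k(x)+\eta$ whenever $k\tau=1$.*

*Proof.* First let $n=3$ and $\Sigma=\operatorname{diag}(0,0,-s)$ with $s>0$. Label the modes by $\pm1$, and take

$$A^\pm=\begin{bmatrix}-1&0&0\\1&-1&0\\0&\pm1&-1\end{bmatrix},\qquad D^\pm=\operatorname{diag}(0,0,d),\qquad x=(1,0,0)^T.$$

For small $d>0$, $(A.m)$ holds with $c_A=\frac14$.

For a piecewise constant $\mu:[0,1]\to\{-1,1\}$, solve $-\dot q^\mu=F^{\mu_t}(q^\mu)$ with $q^\mu(1)=0$. For $J=1$ and $k\tau=1$, every member of $\mathcal V_k$ has the form $q^\mu(0)$. Write the value of $q^\mu(t)$ at $(e^{-t},te^{-t},y)^T$ as $\frac12uy^2+vy+z$. With $f(t)=\mu_t\,te^{-t}$,

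$$-\dot u=d-2u-su^2,\qquad-\dot v=-(1+su)v+fu,\qquad-\dot z=fv-\tfrac s2v^2,\tag{6.1}$$

and all three functions vanish at $t=1$. The value of $q^\mu(0)$ at $x$ is $z^\mu(0)$. Superscripts $\pm$ will refer to the constant signals.

We claim that $z^\mu(0)\le z^+(0)$. Let $y$ solve $\dot y=-(1+su)y+f-sv$ with $y(0)=0$, and put $p=uy+v$. From (6.1), $\dot p=p-d\,y$, and hence

$$-\ddot p+(1+sd)p=d\,f,\qquad\dot p(0)=p(0),\qquad p(1)=0.$$

Since $|f|=f^+$, the maximum principle gives $|p|\le p^+$. Also, $\frac d{dt}(vy)=fv-fuy-sv^2$, and $vy$ vanishes at both endpoints. Therefore

$$z^\mu(0)=\int_0^1\big(fv-\tfrac s2v^2\big)dt=\tfrac12\int_0^1fp\,dt\le\tfrac12\int_0^1f^+p^+dt=z^+(0).$$

On the other hand, (2.8) shows that $W(1-h,\cdot)\ge q^\pm(h)$ for $0<h<1$. Averaging and using (2.8) again,

$$W(1,\cdot)\ge q^*\doteq S^+_h\big[\tfrac12q^+(h)+\tfrac12q^-(h)\big].$$

Since $v^-=-v^+$ and $z^-=z^+$, the average has coefficients $(u(h),0,z^+(h))$. Solving (6.1) on $[0,h]$ from these values, with $f=O(h)$, gives $v=O(h^2)$ and

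$$q^*(x)=z^+(h)+O(h^4)=z^+(0)+\tfrac s2v^+(0)^2h+O(h^2).$$

Now $u>0$ on $[0,1)$, so $v^+(0)>0$. For a fixed small $h$ we obtain

$$q^*(x)>\sup_\mu q^\mu(0)(x).\tag{6.2}$$

For general $\Sigma$, choose orthonormal coordinates with $\Sigma=\operatorname{diag}(s_1,s_2,-s,\dots)$, and take $0<d<1/(16|\Sigma|)$. On the coordinates beyond the third, let $A^\pm=-I$ and $D^\pm=0$. The quadratics then do not depend on these coordinates.

Replace the entry $\pm1$ of $A^\pm$ by $\pm\theta$, where $0<\theta<1$. Substituting $x_3=\theta y$ and dividing the quadratics by $\theta^2$ gives the previous equations, with $\operatorname{diag}(\theta^2s_1,\theta^2s_2,-s)$ in place of $\Sigma$. By Gronwall's inequality, the Riccati solutions on $[0,1]$ depend continuously on the coefficients, uniformly in $\mu$. So (6.2) persists for small $\theta$. It also persists after a small positive multiple of $I$ is then added to $D^\pm$. The resulting problem satisfies $(A.m)$, so $W(1,x)\ge q^*(x)$ still holds. ∎

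## 7. Future directions

*Low effective rank.* Estimate (4.2) is informative when $r\gg\log(M+1)$. Any covariance of trace at most $g$ is the sum of a part of rank at most $r$ and a part of norm at most $g/r$. This suggests treating the first part by the expansion of [12] and the second as in this paper. We have not analyzed such a scheme.

*Faster rates.* In Example 1 all open-loop schedules are equally good at the origin, so feedback profits from every fluctuation. If the optimal schedule is unique and nondegenerate, is the noise term of order $1/r$?

*Pruning for games.* For $J>1$, our bound on $\#\mathcal V_k$ is doubly exponential in $k$. Pruning will need a new criterion. The average used in Example 2 is dominated by the maximum of the existing quadratics, yet its descendant improves the approximation.

*Other noise models.* We have treated only additive noise. It would be useful to identify the analogue of $r$ when the covariance depends on the state.

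## Appendix A (proof of Lemma 2.2)

We treat subsolutions, the other case being symmetric. Choose $c'>0$ with $W-U\le c'(1+|x|^2)$ on $[t_1,t_2]\times\mathbb R^n$. Let $\chi(t,x)=\eta e^{Kt}(1+|x|^2)^2$, where $\eta>0$ and $K$ is chosen below.

Suppose that $W-U-\chi$ is positive somewhere. It then attains a positive maximum at a point $(t,x)$ with $t>t_1$. At this point $\chi\le c'(1+|x|^2)$, and so

$$|x||\nabla\chi|\le4\chi,\qquad|\nabla\chi|^2\le16c'\chi,\qquad|\nabla^2\chi|\le12\chi .$$

Take $\phi$ as in the statement, with $\zeta<\chi(t,x)$. These bounds give, at $(t,x)$,

$$\widetilde H(x,\nabla(\phi+\chi),\nabla^2(\phi+\chi))\le\widetilde H(x,\nabla\phi,\nabla^2\phi)+K_0\chi,$$

where $K_0=4(L+c_\Sigma c_U)+8c_\Sigma c'+6g$. This does not depend on $\eta$ or $K$, and we take $K=K_0+1$.

The function $W-\phi-\chi$ has a local maximum at $(t,x)$ relative to the set $\{s\le t\}$. The subsolution inequality holds at such a one-sided maximum. To see this, add $(s-t)^2+|y-x|^4+j(s-t)_+^3$ to the test function. As $j\to\infty$, one obtains ordinary local maxima converging to $(t,x)$. The last added term has nonnegative time derivative, so it may be dropped from the inequality before passing to the limit. Thus

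$$\phi_t+K\chi\le\widetilde H(x,\nabla\phi,\nabla^2\phi)+K_0\chi\le\phi_t+\zeta+K_0\chi .$$

This says that $\chi(t,x)\le\zeta$, a contradiction. Hence $W\le U+\chi$, and we let $\eta\downarrow0$. ∎
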